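# Zeroth-Order Feedback with Discrete Load Levels: The Trade-off Between Queries and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods for distributed demand response rely on perturbations that shrink to zero, but many loads have only finitely many levels. We ask how well a smooth convex cost can be minimized from $Q$ exact values measured at those levels. For $d$ identical agents with $m$ steps of size $h$ and coordinatewise smoothness $L$, the optimal error is
$$\Theta\big(dLh^2\min\{m,\;1+d/\ln Q\}\big)$$
for every $Q$ above a polynomial threshold. Two distributed algorithms attain this bound. In one of them, a single agent moves by a single level at a time. For unequal agents with coarse levels, the optimal error is asymptotic to $\frac1{16}\sum_\alpha L_\alpha h_\alpha(u_\alpha-l_\alpha)$, where $[l_\alpha,u_\alpha]$ is the range of agent $\alpha$. For fine levels and at least quasi-polynomial budgets, it is of order $\sum_\alpha L_\alpha h_\alpha^2+(\sum_\alpha\sqrt{L_\alpha}h_\alpha)^2/\ln Q$.

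## 1 Introduction

In distributed demand response, an aggregator coordinates many flexible loads to meet a target set by the grid operator. An accurate model of the feeder is often unavailable, so the global cost has to be measured. Jin, Tang and Song [1] proposed a method for this setting, RZFCD. A randomly chosen agent perturbs its load by $\pm r$, receives two values of the global cost, and takes a coordinate step. On a box, the method needs $\mathcal O(d/\epsilon)$ queries, provided that the radii $r$ are summable.

Summable radii require arbitrarily fine control. Staged heaters, chargers with preset currents and groups of switched appliances do not offer it. If the radius of agent $\alpha$ stays at $h_\alpha$, the convex bound in [1, Section 4.1] retains the term
$$B=\sum\nolimits_\alpha L_\alpha h_\alpha(u_\alpha-l_\alpha),$$
which is of first order in the steps. Yet random rounding shows that some combination of levels is within $A/8$ of the continuous optimum, where
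$$A=\sum\nolimits_\alpha L_\alpha h_\alpha^2$$
is of second order. This raises the question studied here: *when only the discrete levels can be applied to the system, is the first-order term unavoidable, and how many queries does it take to remove it?*

### 1.1 Related Works

**Exact values.** Recent lower bounds for convex optimization from exact values [2, 3] allow real-valued queries and are polynomial in $d$. Convex minimization with unrelaxable integer variables is studied in [4], and the information complexity of mixed-integer problems in [5]. These works seek the integer optimum, exactly or to small tolerance. Our benchmark allows an additive error at the scale of rounding, so it is not evident that the problem is hard.

**Approximately convex functions.** The closest algorithms are those of Applegate and Kannan [6] and Belloni et al. [7]. Applied to the multilinear interpolant of the grid values, they give a centralized method with error $\mathcal O(dA)$ and polynomially many queries. The closest lower bounds [8, 9] hide a random direction behind adversarial evaluation errors. We use the same concentration principle, but our oracle is exact and our functions are convex and smooth.

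**Single-agent dynamics.** The acceptance rule in Section 3.2 is the logit rule of game theory [10]. The grid-walk analysis of [6] needs the potential to vary little over a cell, which is a first-order condition. The spectral-gap bounds of [11] have dimension-dependent constants. Our analysis draws on two other ideas: flows built by balanced bisection [12], and entropy dissipation used without mixing [13].

### 1.2 Our Contributions

Let $m$ be the largest number of steps of any agent, $a=\max_\alpha L_\alpha h_\alpha^2$, and $S=\sum_\alpha\sqrt{L_\alpha}h_\alpha$.

| Algorithm | Expected error | Budget | Optimal for |
|---|---|---|---|
| DZFCD (distributed) | $B/16+2A$ | $Q\ge(2dm)^{\mathcal O(1)}$ | coarse levels, including the constant |
| LZFCS (distributed) | $\mathcal O(ad(1+d/\ln Q))$ | $Q\ge(2dm)^{\mathcal O(1)}$ | identical agents with fine levels |
| MTS (centralized) | $\mathcal O(A+S^2/\ln Q)$ | $Q\ge(2dm)^{\mathcal O(J)}$ | unequal agents with fine levels |

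*Table 1. The three algorithms. The number $J\le1+\lceil\log_2d\rceil$ counts the scales among the $\sqrt{L_\alpha}h_\alpha$. Optimality is made precise in Section 3.4.*

1. We prove a lower bound for all randomized algorithms, grids and budgets. For many agents with coarse levels, the term $B$ is unavoidable at polynomial budgets, and its exact coefficient is $1/16$.
2. We show that a logit version of coordinate search is optimal for identical agents with fine levels, at every budget above a polynomial threshold. It keeps the information structure of RZFCD.
3. For unequal agents, we improve the error $dA$ to $A+S^2/\ln Q$ by giving each scale its own temperature, and we prove a matching lower bound.

**Notations.** We write $\partial_\alpha$ for a partial derivative and $e_\alpha$ for a coordinate vector. The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to such constants.

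## 2 Problem Formulation and Preliminaries

### 2.1 Demand Response with Discrete Levels

As in [1], the objective is
$$F(x)=\phi(x)+\sum_{\alpha=1}^df_\alpha(x_\alpha),\qquad x\in\mathcal X=\prod_\alpha[l_\alpha,u_\alpha].$$
The aggregator measures $\phi$, and only agent $\alpha$ knows $f_\alpha$. We assume that $F$ is convex, continuously differentiable and *coordinatewise smooth*: $\partial_\alpha F$ is $L_\alpha$-Lipschitz as a function of $x_\alpha$, with $L_\alpha>0$.

Agent $\alpha$ has $m_\alpha+1$ equally spaced levels, with step $h_\alpha=(u_\alpha-l_\alpha)/m_\alpha$. From now on we measure each load in steps. Then $\mathcal X=\prod_\alpha[0,m_\alpha]$, the admissible points form the grid $\mathcal G=\mathcal X\cap\mathbb Z^d$, and the smoothness constants become $a_\alpha=L_\alpha h_\alpha^2$. In these units,
$$A=\sum_\alpha a_\alpha,\qquad B=\sum_\alpha a_\alpha m_\alpha,\qquad S=\sum_\alpha\sqrt{a_\alpha}.$$
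We set $a=\max_\alpha a_\alpha$, $m=\max_\alpha m_\alpha$ and $W=2dm$. Agents are *identical* if $a_\alpha=a$ and $m_\alpha=m$ for all $\alpha$; their costs may still differ.

**Definition 1.** Let $F^*=\min_{\mathcal X}F$. The *optimal error* is
$$\mathcal E(Q)=\inf\,\sup_F\ \mathbb E[F(\hat x)-F^*].$$
The infimum is over randomized algorithms that observe $F$ exactly at no more than $Q$ adaptively chosen points of $\mathcal G$ and return $\hat x\in\mathcal G$.

### 2.2 Preliminaries on Rounding

For $c\in\mathcal X$, let $\operatorname{rd}(c)\in\mathcal G$ round each coordinate independently to a neighboring integer, with mean $c$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *(a) If a convex function $G$ on $\mathcal X$ is such that each $G-a_\alpha x_\alpha^2/2$ is concave in $x_\alpha$, then*
$$G(c)\le\mathbb E\,G(\operatorname{rd}(c))\le G(c)+\frac18\sum_{\alpha:\,c_\alpha\notin\mathbb Z}a_\alpha .$$
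*In particular this holds for $G=F$.*

*(b) If $Nc\in\mathbb Z^d$ for a positive integer $N$, then $F(\operatorname{rd}(c))\le F(c)+ad/4$ with probability at least $1/(2N)$.*

Part (a) gives $\min_{\mathcal G}F\le F^*+A/8$. The function $\sum_\alpha a_\alpha(x_\alpha-\frac12)^2/2$ shows that
$$\mathcal E(Q)\ge A/8\quad\text{for every }Q.\tag{1}$$

**Lemma 2.** *After $d+1$ queries, some agents can be frozen at endpoints, without changing $F^*$, so that the resulting function satisfies*
$$|\partial_\alpha F|\le aW\ \text{ on }\mathcal X,\qquad \max_{\mathcal X}F-F^*\le aW^2.\tag{2}$$

We regard the resulting function as constant in the frozen coordinates. All three algorithms begin with this step, so their analyses assume (2).

## 3 Algorithms

### 3.1 DZFCD

*Dithered Zeroth-order Feedback-based Coordinate Descent* keeps a real-valued state $c_\alpha$ for each agent and applies only rounded loads. It samples around cell centers, as discrete simultaneous perturbation does [14]. It also adds a correction that hedges against the error of the difference quotient.

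The *nodes* of agent $\alpha$ are $0,\frac12,\frac32,\dots,m_\alpha-\frac12,m_\alpha$. The correction is
$$b_\alpha(0)=-\frac{a_\alpha}2,\qquad b_\alpha(m_\alpha)=\frac{a_\alpha}2,\qquad b_\alpha(\nu)=\frac{a_\alpha(2\nu-m_\alpha)}{8m_\alpha}\ \text{ at the other nodes}.$$

> **Algorithm 1 (DZFCD).** Start from any $c\in\mathcal X$. For $k=0,\dots,K-1$:
> 1. Each agent $\beta$ independently rounds $c_\beta$ to a neighboring node $\nu_\beta$, with mean $c_\beta$. The agents apply $x(k)=\operatorname{rd}(\nu)$.
> 2. The aggregator picks $\alpha$ uniformly. Agent $\alpha$ moves to the other endpoint of the grid interval containing $\nu_\alpha$, producing $x'$.
> 3. Agent $\alpha$ receives $\phi(x(k))$ and $\phi(x')$, and computes
> $$g_\alpha=\frac{F(x')-F(x(k))}{x'_\alpha-x_\alpha(k)}+b_\alpha(\nu_\alpha).$$
> 4. Agent $\alpha$ replaces $c_\alpha$ by the projection of $c_\alpha-\eta g_\alpha$ onto $[0,m_\alpha]$.

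The difference in step 3 involves only $\phi$ and $f_\alpha$, so no local cost is uploaded.

**Theorem 1.** *With $\eta=1/(2a\sqrt K)$, DZFCD satisfies*
$$\frac1K\sum_{k<K}\mathbb E[F(x(k))-F^*]\le\frac B{16}+A+\frac{aW^3}{\sqrt K}.$$

The proof is in Appendix B. Here and in Theorem 2, the output is a uniformly chosen iterate.

### 3.2 LZFCS

The term $B$ grows with the number of levels. *Logit Zeroth-order Feedback-based Coordinate Search* avoids this growth by sometimes keeping a move that increases the cost.

> **Algorithm 2 (LZFCS).** Start from any $x(0)\in\mathcal G$. For $k=0,\dots,K-1$:
> 1. The aggregator picks $\alpha$ uniformly, and agent $\alpha$ picks $z\in\{\pm1\}$ uniformly.
> 2. If $x'=x(k)+ze_\alpha\notin\mathcal G$, set $x(k+1)=x(k)$ and skip step 3.
> 3. Agent $\alpha$ tries $x'$ and receives $\phi(x(k))$ and $\phi(x')$. It keeps the move with probability $1/(1+e^{(F(x')-F(x(k)))/T})$ and otherwise returns to $x(k)$.

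**Theorem 2.** *If $K\ge W^{64}$ and $T=8ad/\ln K$, then LZFCS satisfies*
$$\frac1K\sum_{k<K}\mathbb E[F(x(k))-F^*]\le ad\left(11+\frac{32d}{\ln K}\right).$$

The proof is in Section 4. It allows a single step to change $F$ by much more than $T$.

### 3.3 MTS

A common temperature is wasteful when steps are unequal. *Multi-Temperature Sampling* separates the agents by scale.

Let $I=1+\lceil\log_2d\rceil$. For $i<I$, class $i$ contains the agents with $2^{-i}<\sqrt{a_\alpha/a}\le2^{1-i}$. Class $I$ contains the rest. We attach the scale $2^{1-i}\sqrt a$ to class $i$, discard empty classes, and renumber the others $j=1,\dots,J$ from coarse to fine. Class $j$ has $n_j$ agents, scale $s_j$, and block of variables $x^j$.

Fix $q\in[1,d]$ and put $T_j=s_jS/q$. Starting from $\widehat G_J=F$, define for grid values $x^{<j}$
$$U_j(x^{<j},c)=\mathbb E\,\widehat G_j(x^{<j},\operatorname{rd}(c)),\qquad
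\widehat G_{j-1}(x^{<j})=-T_j\ln\int e^{-U_j(x^{<j},c)/T_j}\,dc.\tag{3}$$
The integral is over the box of class $j$. Nested free energies of this form are known from multi-bath statistical mechanics [15].

> **Algorithm 3 (MTS).** For $j=1,\dots,J$, sample $c^j$ with density proportional to $e^{-U_j(x^{<j},\cdot)/T_j}$ and set $x^j=\operatorname{rd}(c^j)$. Return $x$.

Appendix C implements this approximately with grid queries and proves the following bound. The implementation is centralized.

**Theorem 3.** *If $\ln Q\ge CJ\ln W$, then $\mathcal E(Q)\le C(A+S^2/\ln Q)$.*

### 3.4 Optimality of the Algorithms

**Theorem 4.** *For every $Q\ge1$ and all numbers $M_\alpha\in[0,m_\alpha/2]$,*
$$\mathcal E(Q)\ \ge\ \frac18\sum_\alpha a_\alpha M_\alpha-\frac A8-\Big(\max_\alpha a_\alpha M_\alpha^2\Big)\ln\big(m(Q+1)\big).$$
*If all $L_\alpha$ equal $L$, the hard functions are convex and $L$-smooth on the whole space in the original units.*

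The proof is in Section 5. For $Q\ge W$ we have $m(Q+1)\le Q^2$, so averaging Theorem 4 with (1) gives
$$\mathcal E(Q)\ge\frac1{16}\sum_\alpha a_\alpha M_\alpha-\Big(\max_\alpha a_\alpha M_\alpha^2\Big)\ln Q.\tag{4}$$

**Corollary 1 (identical agents).** *For identical agents and $Q\ge W^{66}$,*
$$\mathcal E(Q)\asymp ad\,\min\Big\{m,\;1+\frac d{\ln Q}\Big\}.$$

*Proof.* Algorithms 1 and 2 use at most $2K+d+1$ queries, so we can take $K\ge Q/4$ in Theorems 1 and 2. For the lower bound, use (1) and (4) with $M_\alpha=\min\{m/2,\,d/(32\ln Q)\}$. ∎

**Corollary 2 (coarse levels).** *For $Q\ge W^8$,*
$$\Big|\mathcal E(Q)-\frac B{16}\Big|\le2A+\frac12\Big(\max_\alpha a_\alpha m_\alpha^2\Big)\ln Q.$$

*Proof.* Use Theorem 1 with $K\ge W^6$, and Theorem 4 with $M_\alpha=m_\alpha/2$. ∎

**Corollary 3 (fine levels).** *If $\ln Q\ge CJ\ln W$ and $\sqrt{a_\alpha}\,m_\alpha\ge S/\ln Q$ for all $\alpha$, then $\mathcal E(Q)\asymp A+S^2/\ln Q$.*

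*Proof.* Use Theorem 3, then (1) and (4) with $M_\alpha=S/(32\sqrt{a_\alpha}\ln Q)$. ∎

We make three comparisons.

1. **With RZFCD.** For identical agents, if $m\to\infty$, $Q\ge W^8$ and $m\ln Q=o(d)$, then $\mathcal E(Q)=(1+o(1))B/16$. The first-order term in [1] therefore has the right order for every method confined to the grid.

2. **With first-order methods.** If gradients can be measured on $\mathcal G$, take $x(k)=\operatorname{rd}(c)$ and $g_\alpha=\partial_\alpha F(x(k))$ in Algorithm 1. Since $\operatorname{Cov}(g_\alpha,x_\alpha(k))\le a_\alpha/4$, the second half of Appendix B gives error $A/4+aW^3/\sqrt K$. Polynomially many gradients thus reach error $\mathcal O(A)$. By Corollary 1, for identical agents with $m$ a large enough constant, this takes $e^{\Omega(d)}$ function values.

3. **With a common temperature.** Let $\sqrt{a_\alpha}=1/\alpha$, with $m$ polynomial in $d$. The bound $dA$ obtained from [6, 7] is of order $d$. MTS has error $\mathcal O(1)$ with $e^{\mathcal O(\ln^2d)}$ queries.

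**Remark 1.** The budget thresholds are polynomial in $m$ rather than in $\ln m$, and their exponents are not optimized. The results concern query complexity, and we report no numerical experiments.

## 4 Analysis of LZFCS

Let $y$ minimize $F$ over $\mathcal G$. We first construct paths that move every point a fraction of the way toward $y$. These paths never climb far and are not too congested. We then use them to show that the chain cannot spend much time at high cost.

### 4.1 Paths with Low Barriers

**Lemma 3.** *Let $\delta=1/n$ for an integer $2\le n\le W$. There is $\ell\le W^3$ such that every $x\in\mathcal G$ has a random path $w_0^x=x,w_1^x,\dots,w_\ell^x$ in $\mathcal G$, with consecutive points equal or adjacent, satisfying:*

1. *$F(w_i^x)\le F(x)+9ad/4$ for all $i$;*
2. *$F(w_\ell^x)\le F(x)-\delta\,(F(x)-F(y))+ad/4$;*
3. *$\sum_{x\in\mathcal G}\mathbb P(w_i^x=z)\le W^{10}e^{2\delta d}$ for all $i$ and all $z\in\mathcal G$.*

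*Proof.* **Anchors.** Put $c_t=(1-t)x+ty$. Let $\mathcal T$ consist of $\delta$ and all fractions in $[0,\delta]$ with denominator at most $m$. This set does not depend on $x$, and it divides $[0,\delta]$ into at most $2m^2$ intervals.

For each $t\in\mathcal T$, independently draw an anchor $\xi_t=\operatorname{rd}(c_t)$ conditioned on
$$F(\xi_t)\le F(c_t)+ad/4.$$
By Lemma 1(b), this event has probability at least $1/(2W)$. We have $\xi_0=x$. Convexity gives $F(\xi_t)\le F(x)-t(F(x)-F(y))+ad/4$, so ending the path at $\xi_\delta$ ensures property 2.

A nonconstant coordinate of $c_t$ is an integer only when $t$ is a fraction with denominator at most $m$. Hence consecutive anchors are vertices of a common unit cube.

**Bisection.** Suppose two vertices $v,v'$ of a unit cube differ in $r$ coordinates. We insert $w=\operatorname{rd}((v+v')/2)$ between them. If $r\le1$, then $w\in\{v,v'\}$ and we impose no condition. If $r\ge2$, we condition on the event that
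$$F(w)\le\max\{F(v),F(v')\}+ar/2$$
and that $w$ differs from each of $v,v'$ in at most $3r/4$ coordinates.

We claim that this event has probability at least $1/8$. The reflection $\bar w=v+v'-w$ has the same law as $w$. By convexity and Lemma 1(a), the variable
$$Y=\tfrac12\big(F(w)+F(\bar w)\big)-F\big(\tfrac12(v+v')\big)$$
is nonnegative with mean at most $ar/8$. So $\mathbb P(Y>ar/2)\le1/4$. A binomial $(r,\frac12)$ variable lies in $[r/4,3r/4]$ with probability at least $1/2$: use Chebyshev's inequality for $r\ge8$ and direct evaluation for $2\le r\le7$. Thus, with probability at least $1/4$, the split is balanced and $Y\le ar/2$. In that case at least one of $w,\bar w$ satisfies both conditions. Symmetry proves the claim.

Apply $p=\lceil\log_{4/3}d\rceil$ rounds of insertion between each pair of consecutive anchors. After $j$ rounds, neighbors differ in at most $\max\{1,(3/4)^jd\}$ coordinates. The final sequence is therefore a path, of length
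$$\ell\le2m^2\cdot2^p\le4d^3m^2\le W^3.$$
The insertions raise the maximum of $F$ by at most $\frac a2\sum_{j\ge0}(3/4)^jd=2ad$. This proves property 1.

**Congestion.** A given point of the path is determined by two consecutive anchors $\xi_t,\xi_{t'}$ and at most $p$ nested insertions. Its law is therefore at most
$$(2W)^2\,8^p\le32W^2d^8\le W^{10}$$
times the law it would have with all conditioning removed.

Without conditioning, the coordinates are independent. Coordinate $\alpha$ has law $(1-\lambda)\kappa_t(x_\alpha,\cdot)+\lambda\kappa_{t'}(x_\alpha,\cdot)$. Here $\lambda$ is the point's dyadic position between the anchors, and
$$\kappa_t(i,j)=\big(1-|(1-t)i+ty_\alpha-j|\big)_+.$$

We bound $\sum_i\kappa_t(i,j)$. The numbers $(1-t)i+ty_\alpha$ have spacing $\sigma=1-t\ge1/2$. Those within distance less than one of $j$ are among four points, at distances $u$, $\sigma-u$, $\sigma+u$ and $2\sigma-u$, for some $u\in[0,\sigma]$. Since $t\le\sigma$,
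$$\sum_i\kappa_t(i,j)\le1+t+(t-u)_++(t-\sigma+u)_+\le1+2t.$$
The sum over $x$ factorizes over coordinates, and so is at most $(1+2\delta)^d\le e^{2\delta d}$. This proves property 3. ∎

### 4.2 Proof of Theorem 2

Put $q=(\ln K)/8$, so that $T=ad/q$ and $e^q\ge W^8$. Let $\pi\propto e^{-F/T}$ on $\mathcal G$. Let $\mu_k$ be the law of $x(k)$, and put $u_k=\sqrt{\mu_k/\pi}$. Define
$$\mathcal D(u)=\sum_{\text{edges }\{z,z'\}}\min\{\pi(z),\pi(z')\}\,\big(u(z)-u(z')\big)^2.$$

**1. Entropy dissipation.** Split the edges into $2d$ matchings, according to their direction and the parity of their lower endpoint in that direction. One step of LZFCS chooses a matching uniformly. It then resamples from $\pi$ within the matched pair containing the current point, if there is one.

For two laws $\mu',\pi'$ on a pair,
$$\mathrm{KL}(\mu'\|\pi')\ge-2\ln\sum\sqrt{\mu'\pi'}\ge1-\Big(\sum\sqrt{\mu'\pi'}\Big)^2=\operatorname{Var}_{\pi'}\sqrt{\mu'/\pi'}.$$
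By the chain rule for relative entropy, resampling within the pair $\{z,z'\}$ lowers $\mathrm{KL}(\mu_k\|\pi)$ by at least
$$\frac{\pi(z)\pi(z')}{\pi(z)+\pi(z')}\big(u_k(z)-u_k(z')\big)^2.$$
Convexity of relative entropy then gives
$$\mathrm{KL}(\mu_k\|\pi)-\mathrm{KL}(\mu_{k+1}\|\pi)\ge\mathcal D(u_k)/(4d).$$
By (2), $\mathrm{KL}(\mu_0\|\pi)\le aW^2/T+d\ln(m+1)$. Summing over $k$,
$$\sum_{k<K}\mathcal D(u_k)\le4W^2q+4d^2m\le5W^2q.\tag{5}$$

**2. The mass at high cost.** Take $n=\max\{2,\lceil d/q\rceil\}$ in Lemma 3, so that $\delta d\le q$. Set
$$\mathcal H=\{x\in\mathcal G:F(x)-F(y)>4nad\}.$$
For $x\in\mathcal H$, properties 1 and 2 give
$$\pi(x)\le e^{9q/4}\pi(w_i^x),\qquad\pi(x)\le e^{-15q/4}\pi(w_\ell^x).$$
Along the path,
$$u_k(x)^2\le2u_k(w_\ell^x)^2+2\ell\sum_{i=1}^\ell\big(u_k(w_i^x)-u_k(w_{i-1}^x)\big)^2.$$
Multiply by $\pi(x)$, take expectations over the path, and sum over $x\in\mathcal H$. An edge can be used at step $i$ only if $w_i^x$ is one of its two endpoints. Property 3 and $\sum\pi u_k^2=1$ therefore yield
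$$\mu_k(\mathcal H)\le2W^{10}e^{-7q/4}+4W^{16}e^{17q/4}\,\mathcal D(u_k).\tag{6}$$

**3. Conclusion.** By (2), (5) and (6), the set $\mathcal H$ contributes at most
$$aW^2\cdot\frac1K\sum_{k<K}\mu_k(\mathcal H)\le2aW^{12}e^{-7q/4}+20qaW^{20}e^{17q/4-8q}\le2a$$
to the average error. The last step uses $e^q\ge W^8\ge256$, which also gives $20q\le e^q$. Outside $\mathcal H$, the error is at most $4nad+ad/8$. Since $n\le2+d/q$, the total is at most $11ad+4ad^2/q$. ∎

## 5 Proof of the Lower Bound

We build functions with the same grid values but different slopes at the grid points. The slopes leave room for a deep well that almost no grid value reveals.

Let $V=\max_\alpha a_\alpha M_\alpha^2$, which we may assume positive. Put
$$\tau=V\ln(m(Q+1)),\qquad H=\frac18\sum_\alpha a_\alpha M_\alpha-\frac A{32}-\tau.$$
If $H\le0$, there is nothing to prove.

**1. The functions.** Let $\theta$ be the $1$-periodic function equal to $t(1-2|t|)$ on $[-\frac12,\frac12]$. It is continuously differentiable and $|\theta''|=4$ almost everywhere. At integers, $\theta=0$ and $\theta'=1$.

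For $s\in\{\pm1\}^d$, let $y^s\in\mathcal X$ have coordinates $m_\alpha/2+s_\alpha(M_\alpha-\frac18)$. On $\mathbb R^d$, define
$$\psi_s(x)=\sum_\alpha a_\alpha\Big[\frac{(x_\alpha-m_\alpha/2)^2}4-\frac{s_\alpha\theta(x_\alpha)}8\Big],\qquad
\Omega_s(x)=\sum_\alpha\frac{a_\alpha}2(x_\alpha-y_\alpha^s)^2-H.$$
The summands of $\psi_s$ have second derivatives in $\{0,a_\alpha\}$, so $\psi_s$ is convex. Let $F_s$ be the convex envelope of $\min\{\psi_s,\Omega_s\}$. It is finite, and $\min_{\mathcal X}F_s\le F_s(y^s)\le-H$.

Both $\psi_s$ and $\Omega_s$ satisfy
$$U(x+v)+U(x-v)-2U(x)\le\sum\nolimits_\alpha a_\alpha v_\alpha^2.$$
Their minimum satisfies it too. So does the envelope, as one sees by shifting all points of a convex combination by $\pm v$. A convex function with this property is differentiable and $1$-smooth for the norm $(\sum_\alpha a_\alpha v_\alpha^2)^{1/2}$. Thus $F_s$ has the required smoothness.

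**2. A fixed grid point rarely reveals $s$.** Fix $x\in\mathcal G$ and write $t_\alpha=x_\alpha-m_\alpha/2$. Then
$$\psi_s(x)=F_0(x):=\sum_\alpha a_\alpha t_\alpha^2/4,\qquad\partial_\alpha\psi_s(x)=a_\alpha\big(t_\alpha/2-s_\alpha/8\big).$$
Let $\Pi$ be the tangent plane of $\psi_s$ at $x$. Completing the square gives
$$\begin{aligned}
\max(\Pi-\Omega_s)&=H+\Pi(y^s)+\sum_\alpha\frac{(\partial_\alpha\psi_s(x))^2}{2a_\alpha}\\
&=H+\sum_\alpha a_\alpha\Big[\frac{s_\alpha t_\alpha M_\alpha}2-\frac{t_\alpha^2}8-\frac{M_\alpha}8+\frac3{128}\Big]\le Z-\tau,
\end{aligned}$$
where $Z=\sum_\alpha a_\alpha(s_\alpha t_\alpha M_\alpha/2-t_\alpha^2/8)$. If $Z\le\tau$, the plane $\Pi$ lies below both $\psi_s$ and $\Omega_s$. Hence $F_s(x)=F_0(x)$.

For uniformly random $s$, the inequality $\cosh t\le e^{t^2/2}$ gives
$$\mathbb E\,e^{Z/V}\le\exp\sum_\alpha\frac{a_\alpha t_\alpha^2}{8V}\Big(\frac{a_\alpha M_\alpha^2}V-1\Big)\le1.$$
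Therefore $\mathbb P(F_s(x)\ne F_0(x))\le e^{-\tau/V}=1/(m(Q+1))$.

**3. Adaptive algorithms.** Fix the algorithm's random seed and run it on $F_0$. Its queries and output are at most $Q+1$ grid points that do not depend on $s$. With probability at least $1-1/m$, the function $F_s$ agrees with $F_0$ at all of them. The run on $F_s$ is then identical, and its output has value at least $0$ and error at least $H$.

Averaging over $s$ and the seed, some $F_s$ forces expected error at least $(1-1/m)H\ge H-A/16$. This proves Theorem 4. ∎

## 6 Conclusion

For identical agents, we determined the accuracy that feedback can achieve on discrete load levels at every budget above a polynomial threshold. Two algorithms in which no agent uploads its cost attain it. For unequal agents, we found the leading constant for coarse levels and the order for fine levels.

Two cases remain open. One is a population that mixes coarse and fine agents. The other is whether Theorem 3 holds with polynomially many queries when $J$ grows like $\ln d$.

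## Appendix A: Auxiliary Results

*Proof of Lemma 1.* The first inequality in (a) is Jensen's. For the second, round one coordinate at a time. By concavity, coordinate $\alpha$ adds at most $a_\alpha/2$ times its variance, which is at most $1/4$.

For (b), let $R_\alpha$ be independent and uniform on $\{0,\dots,N-1\}$. For $j=0,\dots,N-1$, set
$$\xi^j_\alpha=\Big\lfloor c_\alpha+\frac{(R_\alpha+j)\bmod N}N\Big\rfloor.$$
Each $\xi^j$ has the law of $\operatorname{rd}(c)$, and the $N$ points have average exactly $c$. Thus $\frac1N\sum_jF(\xi^j)-F(c)$ is nonnegative, with mean at most $ad/8$. With probability at least $1/2$ it is at most $ad/4$, and then some $\xi^j$ satisfies the required inequality. A union bound finishes the proof. ∎

*Proof of Lemma 2.* A positive semidefinite matrix with diagonal at most $a$ has all entries at most $a$ in absolute value. Applying this to mollifications of $F$ and passing to the limit gives
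$$|\partial_\alpha F(x)-\partial_\alpha F(x')|\le a\|x-x'\|_1\le adm.$$
The difference $F(e_\alpha)-F(0)$ is a value of $\partial_\alpha F$. If its magnitude exceeds $adm$, then $F$ is monotone in $x_\alpha$ throughout $\mathcal X$, and we freeze agent $\alpha$ at the better endpoint. Otherwise $|\partial_\alpha F|\le2adm=aW$. The bound on the range of $F$ follows. ∎

## Appendix B: Proof of Theorem 1

**1. A one-dimensional inequality.** Fix the state $c$, an agent $\alpha$, and the rounded loads of all other agents. Let $\psi$ be the restriction of $F$ to coordinate $\alpha$. In this step only, we drop the index $\alpha$ from $a_\alpha,m_\alpha,c_\alpha,\nu_\alpha,x_\alpha$ and $g_\alpha$. Write $g=D+b(\nu)$, where $D$ is the difference quotient; both are functions of $\nu$. We claim that, for every $y\in[0,m]$,
$$\mathbb E[\psi'(x)(x-y)]\le(c-y)\,\mathbb Eg+\frac{am}{16}+a.\tag{7}$$

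Suppose $\nu$ is a half-integer. Since $0\le\psi''\le a$ almost everywhere,
$$\Big|\frac{\psi'(\nu-\frac12)+\psi'(\nu+\frac12)}2-D\Big|=\Big|\int_{-1/2}^{1/2}t\,\psi''(\nu+t)\,dt\Big|\le\frac a8.$$
It follows that
$$\mathbb E[\psi'(x)(x-y)\mid\nu]\le D(\nu-y)+\frac a8|\nu-y|+\frac a4.$$
For $v,v'\in[-R,R]$, we have
$$|v-v'|\le R-vv'/R\le R+(v/R)(v-v').$$
The first inequality holds by convexity in $v'$, with equality at $v'=\pm R$. Taking $R=m/2$, $v=\nu-R$ and $v'=y-R$ gives
$$\mathbb E[\psi'(x)(x-y)\mid\nu]\le g(\nu-y)+\frac{am}{16}+\frac a4.$$
This also holds at the endpoint nodes. At $\nu=0$ we have $\psi'(0)\ge D-a/2=g$ and $x-y\le0$. The case $\nu=m$ is symmetric.

Adjacent nodes are at distance at most one, and $g$ increases by at most $9a/8$ from one to the next. Hence $\operatorname{Cov}(g,\nu)\le9a/32$. Averaging over $\nu$ proves (7).

**2. Take the telescoping sum.** Let $g(k)$ collect the values $g_\alpha$ that the agents would compute if selected in iteration $k$. Let $x^*$ minimize $F$ over $\mathcal X$. Convexity and (7), summed over the agents, give
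$$\mathbb E[F(x(k))-F^*]\le\mathbb E\langle g(k),c(k)-x^*\rangle+B/16+A.$$
By (2), $|g_\alpha(k)|\le2aW$. Since projection is nonexpansive,
$$\mathbb E\|c(k+1)-x^*\|^2\le\mathbb E\|c(k)-x^*\|^2-\frac{2\eta}d\,\mathbb E\langle g(k),c(k)-x^*\rangle+4\eta^2a^2W^2.$$
Using $\|c(0)-x^*\|\le W$, the average of the inner products is at most
$$\frac d2\Big(\frac{W^2}{\eta K}+4\eta a^2W^2\Big)=\frac{2adW^2}{\sqrt K}\le\frac{aW^3}{\sqrt K}.\qquad∎$$

## Appendix C: Proof of Theorem 3

We use the sampling and integration theorem of Applegate and Kannan in the following form.

**Lemma 4 ([6]).** *Let $U:[0,1]^n\to\mathbb R$ be $\Lambda$-Lipschitz for the maximum norm, with $\Lambda\ge1$, and uniformly within $\beta$ of a convex function. Let $\zeta\in(0,\frac12)$. With $e^{C\beta}(n\Lambda/\zeta)^C$ evaluations of $U$, one can sample within total variation $\zeta$ of the density proportional to $e^{-U}$. With the same budget, one can estimate $\ln\int e^{-U}$ within $\zeta$, with probability at least $1-\zeta$.*

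The definition of the classes gives
$$\sum_jn_js_j\le3S,\qquad T_{j+1}\le T_j/2,\qquad\frac a{2d^2}\le T_j\le ad.$$
Let $A_j\le n_js_j^2$ be the sum of $a_\alpha$ over class $j$.

**1. Compare with convex free energies.** Define $G_J=F$ and
$$G_{j-1}(x^{<j})=-T_j\ln\int e^{-G_j(x^{<j},c)/T_j}\,dc.$$
Each $G_j$ is convex, by Prékopa's theorem that marginals of log-concave functions are log-concave [16]. By Hölder's inequality, $G_j-a_\alpha x_\alpha^2/2$ remains concave in each remaining variable $x_\alpha$. Lemma 1(a) and backward induction in (3) give
$$G_j\le\widehat G_j\le G_j+\frac18\sum_{i>j}A_i,\qquad G_j\le U_j\le G_j+\frac18\sum_{i\ge j}A_i.$$
Thus $U_j/T_j$ is within $\beta_j=\sum_{i\ge j}A_i/(8T_j)$ of a convex function. The choice of temperatures ensures
$$\sum_j\beta_j=\sum_i\frac{A_i}8\sum_{j\le i}\frac1{T_j}\le\sum_i\frac{A_i}{4T_i}\le q.\tag{8}$$

**2. Bound the error of the exact sampler.** Let $H_j$ be the differential entropy of $c^j$ given the realized $x^{<j}$. By (3),
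$$\widehat G_{j-1}(x^{<j})=\mathbb E[\widehat G_j(x^{\le j})\mid x^{<j}]-T_jH_j.$$
Taking expectations and summing,
$$\mathbb EF(x)-\sum\nolimits_jT_j\,\mathbb EH_j=\widehat G_0\le G_0+A/8.\tag{9}$$

Let $x^*$ minimize $F$ over $\mathcal X$, and put $\bar x=(x+x^*)/2$. Given $x^{<j}$, the point $(c^j+x^{*j})/2$ has entropy $H_j-n_j\ln2$. The Gibbs variational inequality, followed by Jensen's inequality for the rounding, gives
$$G_{j-1}(\bar x^{<j})\le\mathbb E[G_j(\bar x^{\le j})\mid x^{<j}]-T_j(H_j-n_j\ln2).$$
Sum these inequalities and insert the result in (9). The entropies cancel. Since $F(\bar x)\le(F(x)+F^*)/2$, we obtain
$$\mathbb EF(x)-F^*\le\frac A4+2\ln2\sum_jn_jT_j\le\frac A4+\frac{5S^2}q.\tag{10}$$

**3. Implement the sampler.** Fix $\omega=aW^{-C_0}$, with $C_0$ a sufficiently large absolute constant, and set $\zeta=\omega/(ad)$. By backward induction, we construct a routine that estimates $\widehat G_j$ at a grid point within $\epsilon_j=3(J-j)\omega$, with probability at least $3/4$. For $j=J$, this is one query.

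Suppose the routine for $\widehat G_j$ is available, and fix $x^{<j}$. The operations in (3) preserve the bound $aW$ on changes along grid edges. Hence $U_j$ has partial derivatives at most $aW$ in magnitude and range at most $aW^2$. Taking medians of repeated calls and averaging over roundings estimates any value of $U_j$ within $\epsilon_j+\omega$. Failure probability $e^{-t}$, for $t\ge1$, costs $W^Ct$ calls.

Consider a table of such estimates on a mesh of spacing $1/\lceil adW/\omega\rceil$. It has at most $e^{W^C}$ entries. Taking $t$ polynomial in $W$ makes all entries accurate simultaneously, with probability at least $1-\zeta$. We generate an entry only when it is first needed, and then store it.

Interpolate the table linearly on the standard triangulation of the mesh, obtaining a function $\widetilde U_j$. One evaluation needs at most $n_j+1$ entries. When the table is accurate:

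- $\widetilde U_j$ is within $\epsilon_j+2\omega$ of $U_j$;
- $\widetilde U_j/T_j$ is $W^C$-Lipschitz after rescaling its box to the unit cube;
- $\widetilde U_j/T_j$ is within $\beta_j+1$ of a convex function.

Apply Lemma 4 to $\widetilde U_j/T_j$, stopping at the prescribed budget in all cases. Since $T_j\zeta\le\omega$, it estimates $\widehat G_{j-1}$ within $\epsilon_j+3\omega=\epsilon_{j-1}$, with probability at least $1-2\zeta\ge3/4$. This completes the induction.

The same lemma samples $c^j$ within total variation $\mathcal O(\zeta+J\omega/T_j)$ of its law in Algorithm 3. Over all classes, the total variation error is at most $W^{-2}$ when $C_0$ is large. By (2), it adds at most $a$ to (10).

Each class multiplies the number of queries by $e^{C\beta_j}W^C$. By (8), the total is at most $e^{C_1q}W^{C_1J}$ for an absolute constant $C_1$. Choose $q=\min\{d,\ln Q/(2C_1)\}$. The hypothesis on $Q$ ensures that $q\ge1$ and that the budget is respected. Finally, $S^2/d\le A$, so (10) proves the theorem. ∎
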